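# The uncertainty of a belief net response: Asymptotic normality by counting pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the rows of a belief net's probability tables have independent Dirichlet distributions, the answer to a query is a random variable. Van Allen, Singh, Greiner and Hooper state that this variable is asymptotically Gaussian, and give its mean and asymptotic variance. We obtain the mean, the variance and the Gaussian limit from one counting argument, which uses no Taylor expansion, covariance matrix or central limit theorem. After the denominator of the response is cleared, its $k$th moment is a sum over the ways in which $k$ samples from a Pólya urn can copy one another. Only the perfect matchings survive in the limit. The published statement needs two corrections: its formula for the mean requires conditioning on the evidence, and its Gaussian limit can fail when effective sample sizes are very unequal. We prove each assertion in exactly the cases where it is true.

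*Keywords:* Bayesian belief network; Variance; Pólya urn; Method of moments; Error bars

## 1. Introduction

A belief net learned from data has uncertain parameters, so its response to a query $\mathrm P(\mathbf h\mid\mathbf e)$ is also uncertain. Van Allen, Singh, Greiner and Hooper [16] attach error bars to this response. Their justification is their Theorem 2, which gives the mean of the response and asserts that, after standardization by an explicit quantity $\tilde\sigma$, the response converges in distribution to $\mathcal N(0,1)$.

Their argument, which elaborates the one in [15], is the Delta method. It needs

- a Taylor expansion, with a bound on the second derivatives and a comparison of the remainder with the linear term;
- a multivariate central limit theorem for Dirichlet vectors, taken from [1];
- a passage from single rows to a sum of rows with varying weights;
- the covariance matrix of each row; and
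- a separate result for the mean, taken from [5].

This paper replaces all five by one count. We draw $k$ samples from the network with the parameters integrated out. By the usual Dirichlet updating rule, each sample occasionally copies a value from an earlier one. A sample involved in no copying averages to zero, and copying is rare, so the $k$th moment is dominated by the patterns that pair the samples off. Each pair contributes $\tilde\sigma^2$, and the number of pairings is the $k$th Gaussian moment.

The theorem cannot be proved exactly as printed, because both of its assertions have exceptions. The correct form of the mean is already known [8]. The failure of normality appears not to have been noticed. The count gives a necessary and sufficient condition for normality, which holds whenever the effective sample sizes are comparable, and at arbitrary growth rates for almost every choice of posterior means.

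Section 2 fixes notation and lists the facts we use. Section 3 states the results, and Section 4 gives the two counterexamples. Section 5 discusses earlier work. Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Belief nets

Fix a directed acyclic graph on finitely many variables, each with a finite domain. A *row* $r=(C,\mathbf f)$ consists of a variable $C$ and an assignment $\mathbf f$ to its parents. A parameter vector $\theta$ gives each row a distribution $\theta_r=(\theta_{c|\mathbf f})_c$ on the values of $C$. The probability $\mathrm P_\theta$ of a complete assignment is the product of the entries it selects, one for each variable.

Fix also a query, consisting of assignments $\mathbf h$ and $\mathbf e$ to two sets of variables. The evidence $\mathbf e$ may be empty. For $\theta$ with positive entries, the *response* is
$$q(\theta)=\mathrm P_\theta(\mathbf h,\mathbf e)/\mathrm P_\theta(\mathbf e).$$

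### 2.2. Random network parameters

Suppose the row $\Theta_r$ is Dirichlet with parameters $(m_r\hat\Theta_{c|\mathbf f})_c$, so that $\hat\Theta_r$ is its mean and $m_r$ its *effective sample size*. Put $\varepsilon_r=1/(1+m_r)$.

Given $\Theta_r$, let $Y_r^1,Y_r^2,\dots$ be independent draws from it. Observing the value $c$ multiplies the Dirichlet density by $\theta_{c|\mathbf f}$, which adds one to the corresponding parameter. Hence
$$\Pr(Y_r^i=c\mid Y_r^1,\dots,Y_r^{i-1})=\frac{m_r\hat\Theta_{c|\mathbf f}+\#\{j<i:Y_r^j=c\}}{m_r+i-1}.\tag{1}$$
This is the Pólya urn [4]. Equivalently, $Y_r^i$ *copies* $Y_r^j$ with probability $1/(m_r+i-1)$ for each $j<i$, and is otherwise a *fresh* draw from $\hat\Theta_r$. Taking two draws gives
$$\operatorname{Var}(\Theta_{c|\mathbf f})=\varepsilon_r\hat\Theta_{c|\mathbf f}(1-\hat\Theta_{c|\mathbf f}).\tag{2}$$

### 2.3. Convergence in distribution

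We write $\Rightarrow$ for convergence in distribution, and use three textbook facts [3, Sections 25 and 30]. The main proof needs only the first two.

- **(F1) Method of moments.** The $k$th moment of $\mathcal N(0,1)$ is the number $\mu_k$ of perfect matchings of $k$ points. If $\mathrm E[T_j^k]\to\mu_k$ for every $k\ge1$, then $T_j\Rightarrow\mathcal N(0,1)$.
- **(F2) Slutsky's lemma.** If $T_j\Rightarrow T$ and $U_j$ tends in probability to a constant $u$, then $U_jT_j\Rightarrow uT$.
- **(F3)** If $T_j\Rightarrow T$ and $\mathrm E[T_j^4]$ is bounded, then the first two moments of $T_j$ converge to those of $T$.

## 3. The posterior distribution of a response

**Definition 1.** In the *independent Dirichlet framework*, the rows $\Theta_r$ are independent and distributed as in Section 2.2, and every entry of $\hat\Theta$ lies in $(0,1)$. Limits are taken along any sequence with $\min_r m_r\to\infty$, while the graph, the query and $\hat\Theta$ stay fixed.

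This is the setting of [16]. Write $\hat q=q(\hat\Theta)$, and let $q^{(c|\mathbf f)}$ be the derivative $\partial q/\partial\theta_{c|\mathbf f}$ at $\hat\Theta$. The variance proposed in [16] is
$$\tilde\sigma^2=\sum_r\frac{v_r}{1+m_r},\qquad v_r=\sum_c\big(q^{(c|\mathbf f)}\big)^2\hat\Theta_{c|\mathbf f}-\Big(\sum_c q^{(c|\mathbf f)}\hat\Theta_{c|\mathbf f}\Big)^2.\tag{3}$$
Statements involving $\tilde\sigma$ assume that it is positive, since otherwise the standardized response is undefined.

Call a set $S$ of rows *influential* if changing those rows alone can change the response. That is, $q(\theta)\ne\hat q$ for some positive $\theta$ that agrees with $\hat\Theta$ outside $S$. The empty set is not influential. The condition for normality is
$$\tilde\sigma^2\prod_{r\in S}m_r\to\infty\quad\text{for every influential }S\text{ with }|S|\ge2.\tag{4}$$

**Theorem 2.** *In the independent Dirichlet framework:*

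*(a) The posterior mean of the response, given the evidence, is $\hat q$:*
$$\mathrm E[q(\Theta)\mid\mathbf e]:=\frac{\mathrm E[q(\Theta)\,\mathrm P_\Theta(\mathbf e)]}{\mathrm E[\mathrm P_\Theta(\mathbf e)]}=\hat q.$$

*(b) If Eq. (4) holds, then*
$$\frac{q(\Theta)-\hat q}{\tilde\sigma}\Rightarrow\mathcal N(0,1).\tag{5}$$

The statement in [16] asserts $\mathrm E[q(\Theta)]=\hat q$, and asserts Eq. (5) without Eq. (4). By part (a), the first assertion holds exactly when $q(\Theta)$ and $\mathrm P_\Theta(\mathbf e)$ have zero covariance, as they do when there is no evidence. Part (b) likewise omits no case in which the second assertion holds:

**Theorem 3.** *If Eq. (5) holds, then so does Eq. (4).*

The condition seldom needs checking.

**Corollary 4.** *The limit (5) holds in each of the following cases.*

1. *The effective sample sizes satisfy $\max_r m_r=o\big((\min_r m_r)^2\big)$.*
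2. *The set $\{r:v_r=0\}$ is not influential, and the growth rates are arbitrary.*

*For any graph and query, the second case covers Lebesgue-almost every $\hat\Theta$.*

The first case includes the usual one, in which all the $m_r$ grow in proportion. For an instance of the second, let the response be a single table entry. Only its own row matters, and Eq. (5) becomes the asymptotic normality of the Beta distribution. Here that fact is a consequence of the proof, whereas the Delta method requires it as an input.

The ordinary mean and variance also behave as intended in the limit.

**Observation 5.** *Under Eq. (4), $\mathrm E[q(\Theta)]=\hat q+o(\tilde\sigma)$ and $\operatorname{Var}(q(\Theta))/\tilde\sigma^2\to1$.*

## 4. Counterexamples

### 4.1. The mean

Take the binary network $A\to B$ and the query $\mathrm P(+a\mid+b)$. With $T=\Theta_{+a}$, $U=\Theta_{+b|+a}$ and $V=\Theta_{+b|-a}$,
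$$q(\Theta)=\frac{TU}{TU+(1-T)V}.$$
Let $T$ and $U$ be uniform and let $V\sim\mathrm{Be}(2,2)$, so that $\hat q=1/2$. If $V$ were also uniform, the symmetry $(T,U,V)\mapsto(1-T,V,U)$ would make the mean response $1/2$. For fixed $T,U\in(0,1)$, however, the response is a function $\phi(V)$ with $\phi''>0$, and two integrations by parts give
$$\int_0^1\phi(v)\,dv-\int_0^1\phi(v)\,6v(1-v)\,dv=\frac12\int_0^1\phi''(v)\,v^2(1-v)^2\,dv>0.$$
Hence $\mathrm E[q(\Theta)]<1/2=\hat q$.

### 4.2. The Gaussian limit

Take the binary network $A\to C\leftarrow B$ and the query $\mathrm P(+c)$. Let $\hat\Theta_{+a}=\hat\Theta_{+b}=1/2$. Let $\hat\Theta_{+c|a,b}$ be $3/4$ when $A$ and $B$ agree, and $1/4$ otherwise. Give the two root rows effective sample size $t$, and each row of $C$ effective sample size $t^3$.

Put $\xi=\Theta_{+a}-1/2$ and $\eta=\Theta_{+b}-1/2$. With the rows of $C$ at their means, the response is $1/2+\xi\eta$. So each root row has $v_r=0$, although the two together are influential. Each row of $C$ has $v_r=3/256$, which gives $\tilde\sigma^2=3/(64(1+t^3))$.

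By Eq. (2), $q(\Theta)-\hat q=\xi\eta+O_P(t^{-3/2})$. The single-entry case of Theorem 2, applied to $\xi$ and $\eta$, then gives
$$4t\,(q(\Theta)-\hat q)\Rightarrow Z_1Z_2,$$
where $Z_1,Z_2$ are independent standard Normal variables. Since $t\tilde\sigma\to0$, the posterior probability of $\hat q\pm z\tilde\sigma$ tends to **zero** for every fixed $z$, although all the assumptions of [16] hold.

## 5. Related work

The theorem and the variance formula (3) are due to Van Allen, Greiner and Hooper [15], with a fuller proof in [16]. These are the only proofs we know. Both treat the Taylor remainder as negligible relative to the linear term, which is the step that fails in Section 4.2. Kasy [10] studies failures of this general kind for the Delta method. The Dirichlet limit theorem that both proofs cite can be derived by expanding the density [12], or from the representation by normalized Gamma variables. Either derivation supplies only one of the five ingredients listed in Section 1.

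The closest work to our argument is the *network doubling* of Hooper, Abbasi-Yadkori, Greiner and Hoehn [8], who approximate the variance by using two replicates of the network that share parameters. We use $k$ replicates. They also point out that the plug-in response differs from the posterior mean, and that the identity of Cooper and Herskovits [5] conditions on the evidence. Theorem 2(a) is that identity, and we claim no novelty for it. More recently, Nakamura, Nishino and Yasuda [11] have given algorithms for the exact variance of a marginal probability.

Our individual tools are also known. Drawing one value for every row is the response-function representation used by Balke and Pearl [2]. Clearing the denominator of a ratio is Fieller's device [6], and the functions $w_S$ in Appendix A are the conditional expectations of Hoeffding [7]. The urn is that of Blackwell and MacQueen [4], which Peccati [13] uses to decompose functionals of a Dirichlet process. Showing that only pairings survive is the classical moment proof of the central limit theorem; see [14, Section 2.2]. Hu and Zhang [9] apply the method of moments to stick-breaking priors. What we add is the combination of these tools into a direct proof for belief net responses, together with the exact condition (4).

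## 6. Conclusion

*Further extensions*

Our argument keeps the network and the posterior means fixed. It does not cover means that approach the boundary of the simplex, or the dependent posteriors produced by incomplete data. It would also be useful to describe all the limits that can occur when Eq. (4) fails.

*Contributions*

One expansion, derived from the Dirichlet updating rule, gives the mean of a response at $k=1$, its asymptotic variance at $k=2$, and its Gaussian limit from general $k$. The same expansion determines exactly when that limit holds.

## Appendix A. Proofs

**Proof of Theorem 2.**

*Step 1: Clear the denominator.* A *scenario* $Y=(Y_r)_r$ chooses a value of $C$ for every row $r=(C,\mathbf f)$. It determines a complete assignment: visit the variables with parents first, and set $C=Y_{(C,\mathbf f)}$ when the parents of $C$ have received $\mathbf f$. If the entries $Y_r\sim\theta_r$ are independent, this assignment has distribution $\mathrm P_\theta$. Write $\mathrm E_\theta$ for the corresponding expectation, and $\hat{\mathrm E}$ when $\theta=\hat\Theta$.

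Let $1_{\mathbf e}$ and $1_{\mathbf h}$ indicate that the assignment agrees with $\mathbf e$ and with $\mathbf h$, and put
$$w(Y)=\frac{1_{\mathbf e}\,(1_{\mathbf h}-\hat q)}{\mathrm P_{\hat\Theta}(\mathbf e)},\qquad W(\theta)=\mathrm E_\theta[w],\qquad D(\theta)=\frac{\mathrm P_\theta(\mathbf e)}{\mathrm P_{\hat\Theta}(\mathbf e)}.$$
Then $W$ and $D$ are polynomials, and for positive $\theta$,
$$W(\theta)=D(\theta)\,(q(\theta)-\hat q).\tag{A.1}$$

Let $w_S=\hat{\mathrm E}[w\mid Y_r,\ r\in S]$. We have
$$w_S\equiv0\iff S\text{ is not influential},\qquad\quad \hat{\mathrm E}\big[w_{\{r\}}^2\big]=v_r.\tag{A.2}$$
For the first claim, note that $W(\theta)=\mathrm E_\theta[w_S]$ whenever $\theta$ agrees with $\hat\Theta$ outside $S$. This vanishes for all such positive $\theta$ exactly when $w_S\equiv0$, since the rows in $S$ may approach point masses.

For the second, move row $r$ a fraction $t$ of the way from $\hat\Theta_r$ to the point mass at $c$. Then $W=t\,w_{\{r\}}(c)$. Dividing Eq. (A.1) by $t$ and letting $t\to0$ gives
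$$w_{\{r\}}(c)=q^{(c|\mathbf f)}-\sum_d q^{(d|\mathbf f)}\hat\Theta_{d|\mathbf f},$$
whose mean square is $v_r$.

*Step 2: Record the copying.* Fix $k\ge1$. Given $\Theta$, draw $k$ independent scenarios $Y^1,\dots,Y^k$, so that
$$\mathrm E[W(\Theta)^k]=\mathrm E\big[w(Y^1)\cdots w(Y^k)\big].$$
As the rows of $\Theta$ are independent, we may generate these scenarios by running the urn (1) independently in each row. Whenever $Y_r^i$ copies $Y_r^j$, join $i$ and $j$ by an edge labelled $r$. This produces a random multigraph on $\{1,\dots,k\}$, independent of the fresh values. Hence
$$\mathrm E[W(\Theta)^k]=\sum_\gamma p(\gamma)\,a(\gamma),\qquad p(\gamma)=(1+o(1))\prod_{\text{edges of }\gamma}\varepsilon_{\text{label}},\tag{A.3}$$
where $p(\gamma)$ is the probability of the graph $\gamma$ and $a(\gamma)=\mathrm E[\prod_i w(Y^i)\mid\gamma]$. The estimate of $p(\gamma)$ holds because a specified copy has probability $(1+o(1))\varepsilon_r$ and a fresh draw has probability $1+o(1)$. Neither the finite set of possible graphs nor the numbers $a(\gamma)$ depend on the $m_r$.

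For $k=1$ there are no edges, so $\mathrm E[W(\Theta)]=\hat{\mathrm E}[w]=0$. By Eq. (A.1), this is part (a).

*Step 3: Count.* Let $S_i$ be the set of labels on the edges at vertex $i$.

**Case (i): $\gamma$ is a perfect matching.** Different pairs are independent. A pair labelled $r$ shares its entry in row $r$ and is otherwise independent, so it contributes the factor $\hat{\mathrm E}[w_{\{r\}}^2]=v_r$ to $a(\gamma)$. Every labelled perfect matching is a possible graph. Summing over matchings and labels gives
$$(1+o(1))\,\mu_k\Big(\sum_r\varepsilon_rv_r\Big)^{k/2}=(1+o(1))\,\mu_k\tilde\sigma^k.$$

**Case (ii): some $S_i$ is not influential.** This includes every graph with an isolated vertex. The entries of $Y^i$ outside $S_i$ are fresh and are never copied, so they are independent of all other entries. Averaging over them replaces $w(Y^i)$ by $w_{S_i}\equiv0$. Thus $a(\gamma)=0$.

**Case (iii): neither of these.** Now every $S_i$ is influential, and some vertex has degree at least two. Let $\pi_i$ be the product of $\varepsilon_{\text{label}}$ over the edges at $i$. Since each edge has two ends,
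$$p(\gamma)=(1+o(1))\sqrt{\pi_1\cdots\pi_k}.\tag{A.4}$$
If $|S_i|\ge2$, then $\pi_i=o(\tilde\sigma^2)$ by Eq. (4). If $S_i=\{r\}$, then $v_r>0$ by Eq. (A.2), so $\varepsilon_r\le\tilde\sigma^2/v_r$, and $\pi_i=\varepsilon_r^{\deg i}$. Thus every $\pi_i$ is $O(\tilde\sigma^2)$, and it is $o(\tilde\sigma^2)$ at a vertex of degree at least two. Hence $p(\gamma)=o(\tilde\sigma^k)$.

Together the cases give $\mathrm E[(W(\Theta)/\tilde\sigma)^k]\to\mu_k$, so $W(\Theta)/\tilde\sigma\Rightarrow\mathcal N(0,1)$ by (F1). By Eq. (2), $D(\Theta)\to1$ in probability. Part (b) follows from Eq. (A.1) and (F2). □

**Comment.** The proof of the main theorem is now complete. The remaining arguments show that its hypothesis is necessary and record its consequences.

**Proof of Theorem 3.** Put $s^2=\mathrm E[W(\Theta)^2]$. For $k=2$, a graph is just a set $S$ of labels, and $a(\gamma)=\hat{\mathrm E}[w_S^2]\ge0$. So Eq. (A.3) reads
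$$s^2=(1+o(1))\Big(\tilde\sigma^2+\sum_{|S|\ge2}\hat{\mathrm E}[w_S^2]\prod_{r\in S}\varepsilon_r\Big).\tag{A.5}$$
By Eq. (A.2), condition (4) is therefore equivalent to $\tilde\sigma/s\to1$.

Without assuming that condition, Eq. (A.5) shows that $\tilde\sigma=O(s)$, and that $\prod_{r\in S}\varepsilon_r=O(s^2)$ for every influential $S$. By Case (ii), any graph with $a(\gamma)\ne0$ then has $\pi_i=O(s^2)$ at every vertex. Eq. (A.4), which holds for every possible graph, gives $\mathrm E[W(\Theta)^4]=O(s^4)$.

Now assume Eq. (5). By (F2), $W(\Theta)/\tilde\sigma\Rightarrow\mathcal N(0,1)$. Along any subsequence on which $\tilde\sigma/s$ has a limit $\lambda$, we get $W(\Theta)/s\Rightarrow\mathcal N(0,\lambda^2)$. These variables have second moment $1$ and bounded fourth moments, so $\lambda=1$ by (F3). Since $\tilde\sigma/s$ is bounded, it tends to $1$. □

**Proof of Corollary 4.** In the first case, $\tilde\sigma^2\max_r m_r$ is bounded away from zero, and eventually $\prod_{r\in S}m_r\ge(\min_r m_r)^2$ whenever $|S|\ge2$. This gives Eq. (4).

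In the second case, every influential $S$ contains a row $r$ with $v_r>0$, because a subset of a non-influential set is non-influential. For this row, $\tilde\sigma^2m_r$ is bounded away from zero. The other factors in Eq. (4) tend to infinity.

Finally, each $v_r$ is a rational function of $\hat\Theta$ on the product of the open simplices, so it vanishes either identically or only on a null set. If it vanishes identically, then $q$ has zero derivative everywhere in every direction within the simplex of row $r$, so $q$ does not depend on that row. Outside a finite union of null sets, therefore, $\{r:v_r=0\}$ contains only rows on which $q$ does not depend, and so is not influential. □

**Proof of Observation 5.** Fix a complete assignment that agrees with $\mathbf e$. Its probability is a lower bound for $\mathrm P_\Theta(\mathbf e)$, and is a product of independent entries. Each of these has a distribution $\mathrm{Be}(mp,m(1-p))$ with $p\in(0,1)$ fixed and $m\to\infty$. Once $mp>8$, its moment of order $-8$ is
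$$\prod_{j=1}^8\frac{m-j}{mp-j},$$
which tends to $p^{-8}$. So $\mathrm E[D(\Theta)^{-8}]$ is eventually bounded.

The proof of Theorem 2 shows that $\mathrm E[(W(\Theta)/\tilde\sigma)^8]$ is bounded. By Eq. (A.1) and the Cauchy–Schwarz inequality, $(q(\Theta)-\hat q)/\tilde\sigma$ has bounded fourth moments. By Eq. (5) and (F3), its first two moments tend to $0$ and $1$. □
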